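\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\begin{document}

\title{Nearly optimal randomized methods for large systems of equilibrium and fixed point problems in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ nonexpansive mappings of $\R^d$ have a common fixed point in the unit ball. We study how many evaluations of individual mappings a randomized method needs to make every residual at most $\eps$. If $\eps\le d^{-4}$ and $N$ exceeds a fixed power of $d\log(1/\eps)$, the answer is
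\[
N\min\{\sqrt d\,\log(1/\eps),\,d\}
\]
up to powers of $\log N$. In particular, when $N$ and $1/\eps$ are sufficiently large powers of $d$, about $\sqrt d$ evaluations per mapping are necessary and sufficient, whereas cutting planes and Clarkson's sampling method use about $d$. The result applies to consistent systems of monotone generalized equilibrium problems and strict pseudocontractions, and to consistent systems of Lipschitz convex inequalities. The lower bound already holds for metric projections.
\end{abstract}

\section{Introduction}\label{intro}
Consider a nonempty closed convex set $C\subset\R^d$, a monotone bifunction $f:C\times C\to\R$ and an inverse strongly monotone operator $A:C\to\R^d$. The generalized equilibrium problem asks for a point $x\in C$ with
\begin{equation}\label{gep}
f(x,y)+\ip{Ax}{y-x}\ge0\qquad\text{for all }y\in C.
\end{equation}
It is a variational inequality when $f=0$ and an equilibrium problem when $A=0$. Under the usual assumptions, its solutions are the fixed points of a nonexpansive mapping. The same is true of the fixed points of a strict pseudocontraction. A finite system of such problems therefore takes the form
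\begin{equation}\label{cfp}
T_ix=x,\qquad i=1,\dots,N,
\end{equation}
with nonexpansive mappings $T_i:\R^d\to\R^d$.

Building on the hybrid method of Nakajo and Takahashi \cite{NT}, Anh and Hieu \cite{AH} and Hieu \cite{H} developed strongly convergent parallel methods for such systems. In their simplest form they read
\[
\left\{
\begin{array}{l}
y_k^i=T_ix_k,\quad i=1,\dots,N,\\
\bar y_k=\text{the point } y_k^i \text{ furthest from } x_k,\\
C_{k+1}=\{v\in C_k:\|\bar y_k-v\|\le\|x_k-v\|\},\\
x_{k+1}=P_{C_{k+1}}x_0.
\end{array}\right.
\]
Each iteration makes a \emph{sweep}, that is, it evaluates all $N$ mappings at one point. These methods are meant for very large families: the example in \cite{H} has five million operators on an interval. This raises the question of how many sweeps' worth of work is really needed when $N$ is much larger than $d$.

We assume that (\ref{cfp}) has a solution $p$ in a known ball. After translation and scaling, $\|p\|\le1$. An \emph{evaluation} returns $T_ix$ for one chosen pair $(i,x)$, and other operations are not counted. An \emph{$\eps$-solution} is a point $x$ with $\max_i\|x-T_ix\|\le\eps$. Let $Q(N,d,\eps)$ be the least number of evaluations with which a randomized method finds an $\eps$-solution of every such system with probability at least $2/3$. Throughout, $N,d\ge2$, $0<\eps\le1/2$ and $L=\log(Nd/\eps)$.

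For one mapping, $O(d\log(1/\eps))$ evaluations suffice \cite{HKS}. Using the furthest element as a cutting plane in the same way gives $Q=O(Nd\log(1/\eps))$. Clarkson's sampling method \cite{Cl} solves linear programs, and related convex problems, with $O(Nd)$ constraint checks and some work on small subsystems. For explicitly given linear constraints, the method of Lee and Sidford \cite{LS} takes about $\sqrt d\log(1/\eps)$ iterations, but it uses the coefficients of all the constraints. For black-box Lipschitz convex constraints, Carmon, Jambulapati, Jin and Sidford \cite{CJJS} found the optimal dimension-free leading term $N\eps^{-2/3}$, which exceeds $Nd$ once $\eps<d^{-3/2}$. We know of no earlier black-box bound of smaller order than $Nd$ at such accuracies, even for convex inequalities.

We propose two randomized methods and prove a lower bound. With absolute constants $C_0,c_0>0$, they give
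\begin{align}
Q(N,d,\eps)&\le C_0N\min\{\sqrt d\,L\log(Nd),\ d\}+(dL)^{C_0},\label{upper}\\
Q(N,d,\eps)&\ge c_0N\min\Big\{\sqrt{\tfrac{d}{\log N}}\,\log\tfrac1\eps,\ \tfrac d{\log N}\Big\}
\qquad\text{if }N\ge d,\ \eps\le d^{-4}.\label{lower}
\end{align}
Consequently, after adjusting the constants, for $\eps\le d^{-4}$ and $N\ge(d\log(1/\eps))^{C_0}$ we have
\begin{equation}\label{tight}
\frac{c_0}{\log N}\ \le\ \frac{Q(N,d,\eps)}{N\min\{\sqrt d\,\log(1/\eps),\,d\}}\ \le\ C_0\log^2N .
\end{equation}
The exponent $C_0$ is large, and we make no claim of practical efficiency. We do not determine $Q$ for small $N$, and we do not treat the asymptotically strictly pseudocontractive mappings that are also considered in \cite{H}.

The main point is the $\sqrt d$ upper bound. A small random subfamily defines a convex body $\Omega$, at each point of which almost all the mappings have a tiny residual. We follow a central path for a barrier of $\Omega$. A few sweeps at random points of $\Omega$ detect every mapping that matters anywhere in an ellipsoid around the current point. A mapping is thus detected while its residual on the path is still negligible, and it can be added without disturbing the path. Sets of approximate fixed points need not be convex, so $\Omega$ requires a construction (Lemma~\ref{body}).

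Several ingredients are borrowed. Random subfamilies and the bound $O(Nd)$ follow Clarkson \cite{Cl}. The barrier is the entropic barrier \cite{BE,Ch}, whose implementation by sampling is studied in \cite{AHa,BK}. Path-following for monotone problems appears in \cite{NN,TSL}. Our lower bound uses the idea of a wall from Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS}, and it hides the links of a chain among the $N$ constraints as in \cite{CJJS}.

Section~\ref{pre} contains the tools. Section~\ref{main} presents the two algorithms and proves (\ref{upper}). Section~\ref{example} constructs the example that proves (\ref{lower}).

\section{Preliminaries}\label{pre}
We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $P_K$ for the metric projection onto $K$. The symbol $\Pi$ denotes a quantity bounded by an absolute power of $dL$; it may change from one occurrence to the next.

\begin{definition}
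A mapping $S:C\to C$ is \emph{$\kappa$-strictly pseudocontractive}, where $0\le\kappa<1$, if
$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2$ for all $x,y\in C$. It is \emph{nonexpansive} if this holds with $\kappa=0$. An operator $A$ is \emph{$\alpha$-inverse strongly monotone} if $\ip{Ax-Ay}{x-y}\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.
\end{definition}

Bifunctions are assumed to satisfy the following conditions on $C$:
(A1) $f(x,x)=0$;
(A2) $f(x,y)+f(y,x)\le0$;
(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
(A4) $f(x,\cdot)$ is convex and lower semicontinuous.
The resolvent $T^f_\lambda x$ is the unique $z\in C$ with $f(z,y)+\lambda^{-1}\ip{y-z}{z-x}\ge0$ for all $y\in C$.

\begin{lemma}[\cite{BP,CH}]\label{reduce}
If $A$ is $\alpha$-inverse strongly monotone and $0<\lambda<2\alpha$, then $T^f_\lambda(I-\lambda A):C\to C$ is nonexpansive, and its fixed points are the solutions of (\ref{gep}). If $S$ is $\kappa$-strictly pseudocontractive, then $\kappa I+(1-\kappa)S$ is nonexpansive.
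\end{lemma}

For the system (\ref{cfp}), put $G_i=I-T_i$ and $G_J=\sum_{i\in J}G_i$. Each $G_i$ is $\frac12$-inverse strongly monotone, hence monotone and $2$-Lipschitz. Since $G_ip=0$, we have $\|G_ix\|\le6$ on $B_2$ and
\begin{equation}\label{coco}
\tfrac12\sum_{i\in J}\|G_ix\|^2\le\ip{G_Jx}{x-p}.
\end{equation}

\begin{lemma}\label{hull}
If $x$ is a convex combination of points $y_j\in B_2$ with $\|G_iy_j\|\le s\le1$, then $\|G_ix\|\le4\sqrt s$.
\end{lemma}
\begin{proof}
Let $x=\sum_j\lambda_jy_j$. Then
\[
\tfrac12\sum_j\lambda_j\|G_ix-G_iy_j\|^2\le\sum_j\lambda_j\ip{G_ix-G_iy_j}{x-y_j}=-\sum_j\lambda_j\ip{G_iy_j}{x-y_j}\le4s.
\]
Hence $\|G_ix\|\le\sqrt{8s}+s$.
\end{proof}

\begin{lemma}\label{solver}
Let $\Lambda\ge2$, and let $F:\R^d\to\R^d$ be $1$-strongly monotone and $\Lambda$-Lipschitz, with zero $z\in B_\Lambda$. A point within $1/\Lambda$ of $z$ can be found from $O(d^2\log\Lambda)$ values of $F$, each known up to an error $1/(8\Lambda^2)$.
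\end{lemma}
\begin{proof}
Run the ellipsoid method \cite{GLS} from $B_{2\Lambda}$. Let $a$ be the computed value at the center $x$. If $\|a\|\le1/(2\Lambda)$, stop, since then $\|x-z\|\le\|Fx\|\le1/\Lambda$. Otherwise $\|x-z\|\ge1/(4\Lambda^2)$, so $\ip a{x-z}\ge\frac12\|x-z\|^2$ and $\|a\|\le2\Lambda\|x-z\|$. The cut $\{y:\ip a{y-x}\le0\}$ therefore retains $B(z,1/(16\Lambda^3))$. Comparing volumes bounds the number of steps.
\end{proof}

For a convex body $\Omega\subset\R^d$ and $\theta\in\R^d$, let $\mu_\theta$ be the probability measure on $\Omega$ with density proportional to $e^{\ip\theta x}$. Denote its mean by $m(\theta)$ and its covariance by $\Sigma(\theta)$, and put
\[
\|h\|_\theta=\ip{\Sigma(\theta)h}h^{1/2},\qquad \|x\|_\theta^*=\ip{\Sigma(\theta)^{-1}x}x^{1/2}.
\]

\begin{lemma}\label{barrier}
The following statements hold.
\begin{itemize}
\item[\rm i.] $\|\theta\|_\theta\le\sqrt d$, and $\ip\theta{y-m(\theta)}\le d$ for all $y\in\Omega$.
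\item[\rm ii.] If $b=\|h\|_\theta<1$, then $\Sigma(\theta+h)\succeq(1-b)^2\Sigma(\theta)$ and
\[\|m(\theta+h)-m(\theta)-\Sigma(\theta)h\|_\theta^*\le b^2/(1-b).\]
\item[\rm iii.] $\{x:\|x-m(\theta)\|^*_\theta\le1\}\subset\Omega\subset\{x:\|x-m(0)\|_0^*\le d+1\}$.
\item[\rm iv.] Every closed halfspace that meets $\{x:\|x-m(\theta)\|_\theta^*\le1/10\}$ has $\mu_\theta$-measure at least $1/4$. Moreover, $\int(\|x-m(\theta)\|_\theta^*)^4\,d\mu_\theta=O(d^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\theta\mapsto\log\int_\Omega e^{\ip\theta x}dx$ has gradient $m$ and Hessian $\Sigma$. It is self-concordant, and its conjugate is a $d$-self-concordant barrier for $\Omega$ \cite{BE,Ch}. Statements i and ii and the first inclusion in iii are standard consequences \cite{NN}. The second inclusion is in \cite{KLS}. A log-concave density on $\R$ with variance one is bounded by $1$, gives mass at least $1/e$ to each side of its mean, and has bounded fourth central moment \cite[Section 5]{LV}. Applying this to marginals gives iv, as $1/e-1/10>1/4$.
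\end{proof}

We shall have to sample from bodies whose boundaries are known only roughly.

\begin{definition}
Let $K$ be a convex body, $p\in K$ and $0<\omega\le1/2$. Put $K^-=p+(1-\omega)(K-p)$. Given a point $x$, an \emph{$\omega$-oracle} for $(K,p)$ either accepts $x$, which it may do only if $x\in K$, or returns a halfspace containing $K^-$ but not $x$.
\end{definition}

\begin{lemma}\label{sample}
There is an absolute constant $C_1\ge1$ with the following property. Let $B(p,\rho)\subset K\subset B_2$, $M\ge d$, $0<\delta\le1/2$ and $\omega\le(\delta/M)^{C_1}$. Suppose that $\ip\theta\cdot$ varies by at most $M$ on $K$. Then, without knowing $p$, one can sample within total variation $\delta$ from the density proportional to $e^{\ip\theta x}$ on $K$. The number of calls to an $\omega$-oracle for $(K,p)$ is polynomial in $M/\delta$ and $\log(4/\rho)$.
\end{lemma}
\begin{proof}
We first round $K$ by the shallow-cut ellipsoid method \cite{GLS}. Maintain an ellipsoid $E\supset K^-$, and query the $2d$ endpoints of the axes of its concentric copy of ratio $1/(2d)$. A rejection gives a shallow cut. After $O(d^2\log(4/\rho))$ cuts, all endpoints are accepted. Then $K$ contains the copy of $E$ of ratio $1/(2d^{3/2})$. Also $K\subset2K^--p$ lies in the copy of ratio $3$. After an affine change of variables, we may thus assume that $B_1\subset K\subset B_D$, where $D=6d^{3/2}$.

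As $-p\in DK$, we have $K^-\supset(1-\omega(D+1))K$. Bisection along rays therefore computes the gauge $g$ of $K$ with relative error $O(D(\delta/M)^{C_1})$. Put $M'=8M/\delta$ and
\[
U(x)=-\ip\theta x+M'\max\{g(x)-1,0\}.
\]
This function is convex and $(M+M')$-Lipschitz. Let $Z=\int_Ke^{\ip\theta x}dx$. For $s\ge1$ we have $\int_{sK}e^{\ip\theta x}dx\le s^de^{M(s-1)}Z\le e^{2M(s-1)}Z$, so
\[
\int_{\R^d}e^{-U}dx=\int_1^\infty M'e^{-M'(s-1)}\int_{sK}e^{\ip\theta x}dx\,ds\le\frac Z{1-\delta/4}.
\]
It is therefore enough to sample from the density proportional to $e^{-U}$ on $[-D,D]^d$.

By Applegate and Kannan \cite{AK}, the Metropolis walk on a fine grid, followed by a uniform choice in the final cell, does so within $\delta/4$. Its number of steps is polynomial in $d$, $D$, $1/\delta$ and the Lipschitz constant of $U$. The walk uses $U$ only through the acceptance probabilities $\min\{1,e^{U(x)-U(y)}\}$, and each of these changes by at most twice the error in $U$. For $C_1$ large, the walks with exact and approximate values can thus be coupled to agree with probability at least $1-\delta/4$.
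\end{proof}

\section{Main results}\label{main}
We begin with a convex body of approximate zeros that has an inexpensive oracle.

\begin{lemma}\label{body}
Let $G:\R^d\to\R^d$ be monotone and $\frac15$-Lipschitz, with $Gp=0$ and $\|p\|\le1$. For $0<\rho,\omega\le1/2$ there is a convex body $\Omega$ such that
\[
B(p,\rho)\subset\Omega\subset B_2,\qquad \|Gx\|\le2\sqrt\rho\quad(x\in\Omega).
\]
It has an $\omega$-oracle that uses $b$ values of $G$ per call, each up to an error $e^{-b}$, where $b$ is polynomial in $d$, $1/\omega$ and $\log(1/\rho)$.
\end{lemma}
\begin{proof}
Put $\xi=\omega\rho/40$, and define $\gamma\in(0,1)$ by $\xi^{-2\gamma}=1+\omega/4$. For $y\in B_4$ we have $\|Gy\|\le1$. Set
\[
\ell_y(x)=\|Gy\|^{\gamma-1}\ip{Gy}{x-y},\qquad V=\sup_{y\in B_4}\ell_y,\qquad \Omega=\{x\in B_2:V(x)\le\rho\},
\]
where $\ell_y=0$ if $Gy=0$. The function $V$ is convex and $1$-Lipschitz, and $V(p)=0$ by monotonicity. Hence $B(p,\rho)\subset\Omega$, and $V\le(1-\omega)\rho$ on $\Omega^-$.

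Fix $x\in B_2$, and let $z_j$ solve $z_j+2^jGz_j=x$. Monotonicity gives $\|z_j-p\|^2+\|x-z_j\|^2\le\|x-p\|^2\le9$. Thus $z_j\in B_4$, and
\[
\ell_{z_j}(x)=\|Gz_j\|^\gamma\|x-z_j\|.
\]
If $x\in\Omega$, then $\|Gz_0\|^2\le\ell_{z_0}(x)\le\rho$, so $\|Gx\|\le\frac65\|Gz_0\|\le2\sqrt\rho$.

Let $j$ range over the integers with $1\le2^j\le2\xi^{-1-1/\gamma}$. We claim that
\begin{equation}\label{sandwich}
V(x)\le(1+\omega/4)\max_j\ell_{z_j}(x)+26\xi.
\end{equation}
Take $y\in B_4$ and put $s=\|Gy\|$. If $s^\gamma\le\xi$, then $\ell_y(x)\le6\xi$. Otherwise there is an admissible $j$ with $1/(s\xi)\le2^j\le2/(s\xi)$. For this $j$ we have $\|Gz_j\|\le3s\xi$, so
\[
\ip{Gy}{z_j-y}\le\ip{Gz_j}{z_j-y}\le24s\xi,\qquad \ell_y(x)\le s^\gamma\|x-z_j\|+24\xi.
\]
If $\|x-z_j\|\le2\xi$, then $\ell_y(x)\le26\xi$. If not, then $\|Gz_j\|\ge s\xi^2$, and hence $s^\gamma\|x-z_j\|\le\xi^{-2\gamma}\ell_{z_j}(x)$. This proves (\ref{sandwich}).

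The oracle separates a point outside $B_2$ from that ball. For $x\in B_2$, it computes affine functions $\hat\ell_j$ that are within $\xi$ of $\ell_{z_j}$ on $B_2$. If $\hat\ell_j(x)>(1-\omega)\rho+\xi$ for some $j$, it returns $\{\hat\ell_j\le(1-\omega)\rho+\xi\}$, which contains $\Omega^-$. Otherwise it accepts. This is correct, since (\ref{sandwich}) then gives $V(x)\le\rho-\frac34\omega\rho+29\xi\le\rho$.

The map $a\mapsto\|a\|^{\gamma-1}a$ is $\gamma$-H\"older with constant $2$. It therefore suffices to know $z_j$ and $Gz_j$ within $(\xi/20)^{1/\gamma}$. Both the number of indices $j$ and the value of $\log\Lambda$ needed in Lemma~\ref{solver} are $O(\gamma^{-1}\log(1/\xi))=O(\omega^{-1}\log^2(1/\xi))$. This gives the stated cost.
\end{proof}

In a sweep, our algorithms compute the numbers $s_i(x)=\|G_ix\|$. For later use, we note that the proofs need only the following properties:
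\begin{equation}\label{screen}
s_i\text{ is $2$-Lipschitz},\qquad s_i(x)\le4\|G_ix\|,\qquad\|G_ix\|^2\le6s_i(x)\qquad(x\in B_2).
\end{equation}

Let $c=10^{-3}$, $\beta_0=0$, $\beta_1=c/(6N)$, and $\beta_{k+1}=(1+c/\sqrt d)\beta_k$ for $k\ge1$. Let $n$ be the first index with $\beta_n\ge4d/\eps^2$, and put
\[
t=\lceil4\log(100Nn)\rceil,\qquad \zeta=\frac c{N\beta_n},\qquad\eta=\frac{(\zeta/4)^4}6,\qquad\rho=\Big(\frac\eta{200N}\Big)^4.
\]
Then $n=O(\sqrt d\,L)$, $\zeta\le\eps$ and $\log(1/\rho)=O(L)$. By (\ref{screen}) and Lemma~\ref{hull},
\begin{equation}\label{Ki}
\|G_ix\|\le\zeta\quad\text{on the compact convex set}\quad K_i=\conv\{y\in B_2:s_i(y)\le\eta\}.
\end{equation}

Two further parameters, $\omega\ge1/\Pi$ and $r\le\Pi$, are fixed in the proof of Theorem~\ref{thm1}. Let $\mathcal R$ be a list of $r$ independent uniform indices from $\{1,\dots,N\}$. If $r\ge N$, take instead the list of all indices. Let $\Omega$ be the body of Lemma~\ref{body} for $G=G_{\mathcal R}/(10|\mathcal R|)$. For $x\in\Omega$ and $i\in\mathcal R$, inequality (\ref{coco}) gives $\|G_ix\|^2\le120N\sqrt\rho\le(\eta/16)^2$. Hence
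\begin{equation}\label{inOmega}
s_i(x)\le\eta/4\qquad(x\in\Omega,\ i\in\mathcal R).
\end{equation}
From now on the measures $\mu_\theta$ refer to this body.

\begin{algorithm}\label{alg1}
\textbf{Initialization.} Draw $\mathcal R$. Set $\theta_0=0$, $J_0=\emptyset$ and $k=0$.

\noindent\textbf{Step 1.} Draw $O(d^2n)$ points from $\mu_{\theta_k}$, and compute their empirical mean $\hat m_k$ and covariance $\hat\Sigma_k$. If $k=0$, put $x_0=\hat m_0$.

\noindent\textbf{Step 2.} Draw $t$ new points $y_1,\dots,y_t$ from $\mu_{\theta_k}$. Compute all the values $s_i(y_j)$ in parallel, and set
\[
J_{k+1}=J_k\cup\{i:s_i(y_j)>\eta\text{ for some }j\}.
\]
\textbf{Step 3.} Using only the mappings in $J_{k+1}$, compute an approximation $(x_{k+1},\theta_{k+1})$ to the solution $(\bar x,\bar\theta)$ of
\begin{equation}\label{newton}
\bar x=\hat m_k+\hat\Sigma_k(\bar\theta-\theta_k),\qquad\bar\theta=-\beta_{k+1}G_{J_{k+1}}\bar x .
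\end{equation}
\textbf{Step 4.} Increase $k$ by one. If $k=n$, return $x_n$. Otherwise go to Step 1.
\end{algorithm}

Write $m_k$, $\Sigma_k$, $\|\cdot\|_k$ and $\|\cdot\|_k^*$ for the objects associated with $\theta_k$, and put $E_k=\{x:\|x-m_k\|_k^*\le1/10\}$. Since $\Omega\subset B_2$, we have $\|h\|_k\le2\|h\|$. The accuracy required in Step 3 is
\begin{equation}\label{prec}
\|x_{k+1}-\bar x\|_k^*\le c^2,\qquad\|\theta_{k+1}-\bar\theta\|\le c^2,\qquad\|\theta_{k+1}+\beta_{k+1}G_{J_{k+1}}x_{k+1}\|\le c.
\end{equation}
We call iteration $k$ \emph{good} if
\begin{equation}\label{good}
\|\hat m_k-m_k\|_k^*\le c^2,\qquad(1-c)\Sigma_k\preceq\hat\Sigma_k\preceq(1+c)\Sigma_k,\qquad E_k\subset K_i\ \text{ for all }i\notin J_{k+1}.
\end{equation}

The next two lemmas show that Step 2 selects few mappings, yet misses none that matters on $E_k$.

\begin{lemma}\label{net}
With probability at least $0.99$, the following holds for all $x\in B_2$. If $s_i(x)\le\eta/4$ for every $i\in\mathcal R$, then at most $O(NdL/r)$ indices satisfy $s_i(x)>\eta$.
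\end{lemma}
\begin{proof}
We may assume that $r<N$. Take an $(\eta/8)$-net $\mathcal N\subset B_2$ with $\log|\mathcal N|=O(dL)$, and put $q=r^{-1}\log(100|\mathcal N|)$. Call $y\in\mathcal N$ heavy if more than $qN$ indices satisfy $s_i(y)>\eta/2$. The list $\mathcal R$ misses all these indices with probability at most $e^{-qr}$. So, with probability at least $0.99$, it contains such an index for every heavy point.

If $x$ is as in the statement, its nearest net point $y$ has $s_i(y)\le\eta/2$ for all $i\in\mathcal R$, and so is not heavy. Finally, $s_i(x)>\eta$ implies $s_i(y)>\eta/2$.
\end{proof}

\begin{lemma}\label{detect}
If the points in iteration $k$ are exact independent samples, then, given the past, this iteration is good with probability at least $1-1/(50n)$.
\end{lemma}
\begin{proof}
By the moment bound in Lemma~\ref{barrier}.iv and Chebyshev's inequality, $O(d^2n)$ samples give the first two conditions in (\ref{good}) with probability at least $1-1/(100n)$.

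The ellipsoid $E_k$ is determined before the samples are drawn. If $E_k\not\subset K_i$, some closed halfspace meets $E_k$ and is disjoint from $K_i$. By Lemma~\ref{barrier}.iv, each $y_j$ falls in this halfspace with probability at least $1/4$, and then $s_i(y_j)>\eta$. The probability of missing some such index is at most $N(3/4)^t\le1/(100n)$.
\end{proof}

\begin{lemma}\label{path}
Let $1\le k\le n$. If iterations $0,\dots,k-1$ are good and satisfy (\ref{prec}), then
\begin{equation}\label{inv}
\|x_k-m_k\|_k^*\le c,\qquad\|\theta_k+\beta_kG_{J_k}x_k\|\le c,\qquad\|G_ix_k\|\le\zeta\quad(i\notin J_k).
\end{equation}
Moreover, $x_k\in\Omega$ and
\begin{equation}\label{gap}
\frac{\beta_k}2\sum_{i\in J_k}\|G_ix_k\|^2-3c\ \le\ \ip{\theta_k}{p-x_k}\ \le\ \max_{y\in\Omega}\ip{\theta_k}{y-x_k}\ \le\ d+c\sqrt d .
\end{equation}
\end{lemma}
\begin{proof}
The first two inequalities in (\ref{inv}) hold for $k=0$. By Lemma~\ref{barrier}.i and iii and by (\ref{coco}), they imply $x_k\in\Omega$ and (\ref{gap}). It remains to pass from $k$ to $k+1$.

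Put $\tilde\theta=-\beta_{k+1}G_{J_{k+1}}x_k$. If $k=0$, then $\|\tilde\theta\|\le6N\beta_1=c$. If $k\ge1$, then
\[
\tilde\theta-\theta_k=\frac c{\sqrt d}\theta_k-\Big(1+\frac c{\sqrt d}\Big)(\theta_k+\beta_kG_{J_k}x_k)-\beta_{k+1}G_{J_{k+1}\setminus J_k}x_k .
\]
By (\ref{inv}), the last term, which comes from the newly selected mappings, has norm at most $\beta_nN\zeta=c$. In both cases, using Lemma~\ref{barrier}.i, we obtain $\|\tilde\theta-\theta_k\|_k\le6c$.

Let $u=\bar x-x_k$ and $w=\bar\theta-\tilde\theta$. Monotonicity of $G_{J_{k+1}}$ gives $\ip uw\le0$, and (\ref{newton}) gives
\[
u-\hat\Sigma_kw=v,\qquad\text{where }v=\hat m_k-x_k+\hat\Sigma_k(\tilde\theta-\theta_k).
\]
Therefore
\[
\ip{\hat\Sigma_k^{-1}u}u+\ip{\hat\Sigma_kw}w\le\ip{\hat\Sigma_k^{-1}v}v\le(7.1c)^2,
\]
so $\|u\|_k^*\le8c$ and $\|w\|_k\le8c$. With $h=\theta_{k+1}-\theta_k$, it follows that
\begin{equation}\label{short}
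\|h\|_k\le15c,\qquad\|x_{k+1}-m_k\|_k^*\le10c.
\end{equation}
In particular $x_{k+1}\in E_k$. The third inequality in (\ref{inv}) for $k+1$ now follows from (\ref{good}) and (\ref{Ki}), and the second is part of (\ref{prec}). For the first, write
\begin{align*}
x_{k+1}-m_{k+1}={}&(x_{k+1}-\bar x)+(\hat m_k-m_k)+\hat\Sigma_k(\bar\theta-\theta_{k+1})\\
&+(\hat\Sigma_k-\Sigma_k)h-(m_{k+1}-m_k-\Sigma_kh).
\end{align*}
In the norm $\|\cdot\|_k^*$, the five terms are at most $c^2$, $c^2$, $3c^2$, $15c^2$ and $229c^2$, the last by Lemma~\ref{barrier}.ii. The same lemma then gives $\|x_{k+1}-m_{k+1}\|_{k+1}^*\le250c^2/(1-15c)\le c$.
\end{proof}

\begin{theorem}\label{thm1}
Let $T_1,\dots,T_N:\R^d\to\R^d$ be nonexpansive mappings with a common fixed point in $B_1$. Algorithm~\ref{alg1} can be implemented with
\[
O\big(N\sqrt d\,L\log(NdL)\big)+\Pi
\]
evaluations so that it returns an $\eps$-solution with probability at least $0.9$. The evaluations are made in at most $\Pi$ parallel batches.
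\end{theorem}
\begin{proof}
We describe the implementation of iteration $k$ when the preceding iterations are good.

\emph{Sampling.} Let $S\le\Pi$ be the total number of points drawn by the algorithm. Put $\delta=1/(200S)$, $M=d/\delta+2d$ and $\omega=(\delta/M)^{C_1}$. For $k=0$ let $K=\Omega$, and for $k\ge1$ let
\[
K=\{x\in\Omega:\ip{\theta_k}{x-x_k}\ge-d/\delta\}.
\]
The nonnegative function $x\mapsto\max_{y\in\Omega}\ip{\theta_k}{y-x}$ has mean at most $d$ under $\mu_{\theta_k}$, and it exceeds $d/\delta$ on $\Omega\setminus K$. Hence $\mu_{\theta_k}(K)\ge1-\delta$.

By (\ref{gap}), the function $\ip{\theta_k}\cdot$ varies by at most $M$ on $K$. Also $B(p,\rho)\subset K$, because $\ip{\theta_k}{p-x_k}\ge-3c$ and $\|\theta_k\|\le6N\beta_n+c\le1/\rho$. Checking the additional inequality and then calling the oracle of Lemma~\ref{body} gives an $\omega$-oracle for $(K,p)$. Lemma~\ref{sample} therefore produces each point within total variation $2\delta$ of $\mu_{\theta_k}$, at the cost of $\Pi$ values of $G_{\mathcal R}$.

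\emph{Step 3.} By Lemma~\ref{barrier}.iii, $\Sigma_0\succeq(\rho/(d+1))^2I$. By (\ref{short}) and Lemma~\ref{barrier}.ii, $\Sigma_k\succeq(1-15c)^{2k}\Sigma_0\succeq e^{-\Pi}I$. If iteration $k$ is good, the operator
\[
x\mapsto\hat\Sigma_k^{-1}(x-\hat m_k)+\theta_k+\beta_{k+1}G_{J_{k+1}}x
\]
is $\frac15$-strongly monotone and $e^\Pi$-Lipschitz. Its zero $\bar x$ lies in $\Omega$, since $\|\bar x-m_k\|_k^*\le9c$ by the proof of Lemma~\ref{path}. We compute $x_{k+1}$ by Lemma~\ref{solver}, and take for $\theta_{k+1}$ the computed value of $-\beta_{k+1}G_{J_{k+1}}x_{k+1}$. This achieves (\ref{prec}) with at most $W$ values of $G_{J_{k+1}}$, where $W\le\Pi$ does not depend on $r$.

\emph{Correctness.} Couple the points successively with exact samples until the first failure. The coupling fails with probability at most $2\delta S=0.01$. By Lemmas~\ref{net} and~\ref{detect}, with probability at least $0.96$ the coupling succeeds, all iterations are good, and the conclusion of Lemma~\ref{net} holds. On this event, (\ref{gap}) gives $\|G_ix_n\|^2\le4d/\beta_n\le\eps^2$ for $i\in J_n$, and (\ref{inv}) gives $\|G_ix_n\|\le\zeta\le\eps$ for $i\notin J_n$.

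\emph{Cost.} On the same event, (\ref{inOmega}) and Lemma~\ref{net} give $|J_n|=O(ntNdL/r)$. Choose $r$ to be a sufficiently large constant multiple of $n^2tWdL$. Then Step 3 costs at most $nW|J_n|\le N$ evaluations in total. Sampling costs $r\Pi$ evaluations, which is again bounded by $\Pi$, and the sweeps cost $Nnt$. Each sweep and each value of $G_{\mathcal R}$ or $G_{J_k}$ is one batch. We stop the algorithm if it would exceed these bounds.
\end{proof}

At very high accuracy, a variant of Clarkson's method \cite{Cl} is better.

\begin{algorithm}\label{alg2}
\textbf{Initialization.} Draw $\mathcal R$, let $J_0$ be the set of its indices, and set $k=1$.

\noindent\textbf{Step 1.} Find $x_k\in B_2$ with $s_i(x_k)\le\eta/4$ for all $i\in J_{k-1}$.

\noindent\textbf{Step 2.} Compute all $s_i(x_k)$ in parallel, and set $J_k=J_{k-1}\cup\{i:s_i(x_k)>\eta\}$.

\noindent\textbf{Step 3.} If $k<d+2$, increase $k$ by one and go to Step 1. Otherwise use Radon's theorem to split $x_1,\dots,x_{d+2}$ into two groups whose convex hulls meet, and return a common point of these hulls.
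\end{algorithm}

\begin{theorem}\label{thm2}
Under the assumptions of Theorem~\ref{thm1}, Algorithm~\ref{alg2} can be implemented with $(d+3)N+\Pi$ evaluations, in at most $\Pi$ batches, so that it returns an $\eps$-solution with probability at least $0.99$.
\end{theorem}
\begin{proof}
Let $z$ be the zero of $I+\lambda G_{J_{k-1}}$. By (\ref{coco}), $\frac\lambda2\sum_{i\in J_{k-1}}\|G_iz\|^2\le\ip z{p-z}$. Thus $\|z\|\le1$, and $\|G_iz\|\le\lambda^{-1/2}$ for $i\in J_{k-1}$. Taking $\lambda=(32/\eta)^2$, Lemma~\ref{solver} performs Step 1 with $O(d^2L)$ values of $G_{J_{k-1}}$.

On the event of Lemma~\ref{net}, $|J_k|\le r+O(Nd^2L/r)$. If $r$ is a large multiple of $d^5L^2$, Step 1 costs at most $N+\Pi$ evaluations in total. We stop if this bound would be exceeded.

For each $i$, the inequality $s_i(x_k)>\eta$ holds for at most one $k$. So one of the two groups lies in $K_i$. The output therefore lies in every $K_i$, and (\ref{Ki}) completes the proof.
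\end{proof}

Theorems~\ref{thm1} and~\ref{thm2} give (\ref{upper}). Indeed, $\log(NdL)\le2\log(Nd)$ if $L\le d$, and otherwise the minimum in (\ref{upper}) equals $d$. As there are only $\Pi$ batches, $P$ processors divide the number of evaluation steps by $P$, up to an additive term $\Pi$.

\begin{corollary}\label{cor1}
Let $f_1,\dots,f_{N_1}$ satisfy (A1)--(A4), let $A_1,\dots,A_{N_1}$ be $\alpha$-inverse strongly monotone, and let $S_1,\dots,S_{N_2}$ be $\kappa$-strictly pseudocontractive on $C\subset\R^d$. Suppose that the corresponding problems (\ref{gep}) and the equations $S_jx=x$ have a common solution in a known ball of radius $R$. Let $0<\lambda<2\alpha$ and $N=N_1+N_2$. With probability at least $0.9$, one can find $x\in C$ such that
\[
\|x-T_\lambda^{f_i}(x-\lambda A_ix)\|\le\eps R,\qquad(1-\kappa)\|x-S_jx\|\le\eps R\qquad\text{for all }i,j.
\]
The number of calls to the resolvents, the operators and $P_C$ is at most a constant times the right-hand side of (\ref{upper}).
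\end{corollary}
\begin{proof}
Apply the theorems to the mappings $TP_C$, where $T$ ranges over the mappings of Lemma~\ref{reduce}, and project the output $y$ onto $C$. Since $TP_Cy\in C$, we have $\|P_Cy-TP_Cy\|\le\|y-TP_Cy\|$.
\end{proof}

\begin{corollary}\label{cor2}
Let $h_1,\dots,h_N:\R^d\to\R$ be convex and $1$-Lipschitz, with $\max_ih_i(p)\le0$ for some $p\in B_1$. Suppose that a query returns the value and a subgradient of one $h_i$. With probability at least $0.9$, a point with $\max_ih_i(x)\le4\eps$ can be found with a number of queries bounded as in (\ref{upper}).
\end{corollary}
\begin{proof}
Put $s_i=\max\{h_i,0\}$, and let $T_i$ be the proximal mapping of $s_i$. It is nonexpansive and fixes $p$. For $x\in B_2$ and $z=T_ix$ we have $G_ix\in\partial s_i(z)$. Hence $s_i(x)\ge\|G_ix\|^2$, and $s_i(x)\le\|G_ix\|+\ip{G_ix}{z-p}\le4\|G_ix\|$. So (\ref{screen}) holds, and a sweep costs $N$ queries.

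Outside the sweeps, both algorithms need the values of $T_i$ only up to an error $e^{-\Pi}$ that does not depend on $r$; see Lemmas~\ref{solver} and~\ref{body} and (\ref{prec}). The ellipsoid method computes such a value with $\Pi$ queries. Multiplying $r$ by this factor preserves the bounds on the cost. The output lies in $B_2$, so (\ref{screen}) gives the conclusion.
\end{proof}

\section{A worst-case example}\label{example}
\begin{theorem}\label{thm3}
Let $N\ge d\ge2$ and $0<\eps\le d^{-4}$. Then (\ref{lower}) holds, even if every $T_i$ is a metric projection onto a closed convex set.
\end{theorem}

Put $\tau=\sqrt{20\log N/d}$. If $\tau>1/200$, it suffices to show that $Q>N/4$. To see this, let one randomly chosen mapping be the projection onto a random one of two opposite unit vectors, and let the others be the identity. With at most $N/4$ evaluations, the probability of success is at most $\frac14+\frac34\cdot\frac12<\frac23$.

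Assume now that $\tau\le1/200$, and set
\[
h=2\tau,\qquad n=\Big\lfloor\min\Big\{\frac1{4\tau^2},\ \frac{\log(1/\eps)}{10\tau}\Big\}\Big\rfloor .
\]
Then $20\le n\le d/2$ and $\tau\sqrt n\le1/2$. We show that $nN/16$ evaluations do not suffice. It is convenient to rescale, so that a solution lies in $B_{1/\tau}$ and the required accuracy is $\eps/\tau$.

For orthonormal vectors $v_1,\dots,v_n$, define
\[
D_j=\conv\big(B_1\cup\{v_1/\tau,\dots,v_j/\tau\}\big),\qquad D=D_n,\qquad r_k(x)=1-\tau\sum_{i\le k}\ip{v_i}x .
\]
Thus $r_0=1$, and each $r_k$ is $\frac12$-Lipschitz. Consider the halfspaces
\[
H_1=\{r_1\le e^{-h}\},\qquad H_k=\{r_k+r_{k-2}\le2\cosh(h)\,r_{k-1}\}\quad(2\le k\le n).
\]
For an injection $\pi:\{1,\dots,n\}\to\{1,\dots,N\}$, put $T_{\pi(k)}=P_{D\cap H_k}$, and let all the other mappings be $P_D$. The point
\[
p=\tau^{-1}\sum_{k=1}^n\big(e^{-h(k-1)}-e^{-hk}\big)v_k
\]
belongs to $D\subset B_{1/\tau}$ and has $r_k(p)=e^{-hk}$. It is therefore a common fixed point.

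Let $V_j=\operatorname{span}\{v_1,\dots,v_j\}$. Call $x$ \emph{$j$-typical} if $|\ip{v_l}x|\le\tau\|x^\perp\|$ for all $l>j$, where $x^\perp$ is the component of $x$ orthogonal to $V_j$.

\begin{lemma}\label{slack}
If $z\in D_j$ is $j$-typical, then
\begin{equation}\label{flat}
|r_l(z)-r_{l-1}(z)|\le2\tau^2r_k(z)\qquad(k\ge j,\ l>j).
\end{equation}
In particular, $z\in H_k$ for $k\ge j+2$.
\end{lemma}
\begin{proof}
Write $z=sb+\sum_{i\le j}\lambda_iv_i/\tau$ as a convex combination with $b\in B_1$. For $k\ge j$ we have $r_k(z)=s\,r_k(b)\ge s/2$. For $l>j$ we have $|r_l(z)-r_{l-1}(z)|\le\tau^2\|z^\perp\|\le\tau^2s$. This proves (\ref{flat}). For $k\ge j+2$ it follows that, at $z$,
\[
r_k+r_{k-2}-2r_{k-1}\le h^2r_{k-1}\le(2\cosh h-2)r_{k-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{local}
Let $x$ be $j$-typical, and let $H$ be $\R^d$ or one of $H_1,\dots,H_j$. Then $z=P_{D_j\cap H}x$ is $j$-typical and equals $P_{D\cap H}x$.
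\end{lemma}
\begin{proof}
The set $H$ meets the interior of $D_j$: take $v_1/(2\tau)$ if $H=H_1$, and the origin otherwise. Hence $x-z=w+a$, where $w$ is normal to $D_j$ at $z$, and $a\in V_j$ is normal to $H$ at $z$.

The set $D_j\cap H$ is invariant under the orthogonal maps that fix $V_j$ pointwise. By uniqueness of the projection, $z^\perp$ is a multiple of $x^\perp$, and then so is $w^\perp$. Both $z$ and $w$ are therefore $j$-typical. For $l>j$ we get $\ip w{v_l/\tau}\le\|w\|\le\ip wz$, where the last inequality holds because $B_1\subset D_j$. Thus $w$ is also normal to $D$ at $z$, which proves the claim.
\end{proof}

\begin{lemma}\label{residual}
If $j<n$, no $j$-typical point is an $(\eps/\tau)$-solution.
\end{lemma}
\begin{proof}
Suppose that $x$ is such a point. By Lemma~\ref{local}, $z=P_Dx$ lies in $D_j$ and is $j$-typical. It is within $2\eps/\tau$ of every $H_k$, so it violates each defining inequality by at most $\nu=6\eps/\tau$. With all $r_k$ evaluated at $z$, put
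\[
a_k=r_k-e^{-h}r_{k-1},\qquad b_k=e^hr_{k-1}-r_k .
\]
Then $a_1\le\nu$ and $b_1\ge2h-\nu$. For $k\ge2$ we have $a_k\le e^ha_{k-1}+\nu$ and $b_k\ge e^{-h}b_{k-1}-\nu$. Therefore
\[
a_n\le n\nu e^{hn},\qquad b_n\ge2he^{-hn}-n\nu .
\]
By (\ref{flat}), $|r_n-r_{n-1}|\le\frac12h^2r_{n-1}$. Hence $a_n\ge(h-h^2)r_{n-1}\ge0$ and $b_n\le(h+2h^2)r_{n-1}\le2a_n$. It follows that $2he^{-hn}\le3n\nu e^{hn}$, and so
\[
\eps\ge\frac{2\tau^2}{9n}e^{-2hn}\ge d^{-2}\eps^{2/5}\ge\eps^{9/10}.
\]
This is impossible, since $\eps<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Choose the orthonormal frame and the injection $\pi$ uniformly and independently. By conditioning on the random choices of the method, it suffices to consider a deterministic method making at most $nN/16$ evaluations.

We run the method against an auxiliary oracle with a counter $j$, initially zero. On a query $(i,x)$, the oracle first increases $j$ by one if $j<n$ and $i=\pi(j+1)$. It then returns $P_{D_j\cap H_k}x$ if $i=\pi(k)$ with $k\le j$, and $P_{D_j}x$ otherwise. After the update we have $i\ne\pi(j+1)$ whenever $j<n$. So, by Lemmas~\ref{slack} and~\ref{local}, the answer equals $T_ix$ whenever $x$ is $j$-typical for the updated counter.

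Fix $\pi$. The event that a given query is answered with counter $j$, and the query point on that event, are determined by $v_1,\dots,v_j$. Given these vectors, each $v_l$ with $l>j$ is uniform on the unit sphere of $V_j^\perp$. By concentration on the sphere, the query fails to be $j$-typical with probability at most $2ne^{-\tau^2d/4}=2nN^{-5}$. The same bound applies to the output. With probability at least $1-N^{-2}$, therefore, the auxiliary run coincides with the true run, and the output is typical for the final counter.

Now fix the frame. Let stage $j$ consist of the queries made after the counter reaches $j$, up to and including the query that increases it again. The history before this stage, and the sequence of queries that would follow if the counter did not change, are determined by $\pi(1),\dots,\pi(j)$. Given these values, $\pi(j+1)$ is uniform among at least $N/2$ indices. So the conditional probability that stage $j$ is completed within $N/4$ queries is at most $1/2$.

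If the counter reaches $n$ within $nN/16$ queries, at least $3n/4$ stages are completed within $N/4$ queries each. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most $e^{-n/8}$. By Lemma~\ref{residual}, the method thus succeeds with probability at most $N^{-2}+e^{-n/8}<0.1$. Hence $Q>nN/16$, which gives (\ref{lower}).
\end{proof}

Projections are $0$-strict pseudocontractions, so the example belongs to the setting of Corollary~\ref{cor1}. Also, $P_Kx$ determines the value and the least-norm subgradient of $\operatorname{dist}(\cdot,K)$ at $x$, so the example gives a system of the kind in Corollary~\ref{cor2}. The estimate (\ref{tight}) therefore holds for both classes of problems.

\begin{thebibliography}{99}\small
\bibitem{AHa} Abernethy, J., Hazan, E.: Faster convex optimization: simulated annealing with an efficient universal barrier. Proc. ICML (2016)
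\bibitem{AH} Anh, P.K., Hieu, D.V.: Parallel and sequential hybrid methods for a finite family of asymptotically quasi $\phi$-nonexpansive mappings. J. Appl. Math. Comput. 48 (2015)
\bibitem{AK} Applegate, D., Kannan, R.: Sampling and integration of near log-concave functions. Proc. STOC (1991)
\bibitem{BK} Badenbroek, R., de Klerk, E.: Complexity analysis of a sampling-based interior point method for convex optimization. Math. Oper. Res. 47 (2022)
\bibitem{BP} Browder, F.E., Petryshyn, W.V.: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. 20 (1967)
\bibitem{BE} Bubeck, S., Eldan, R.: The entropic barrier: exponential families, log-concave geometry, and self-concordance. Math. Oper. Res. 44 (2019)
\bibitem{BJLLS} Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. Proc. NeurIPS (2019), arXiv:1906.10655
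\bibitem{CJJS} Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. Proc. COLT (2021)
\bibitem{Ch} Chewi, S.: The entropic barrier is $n$-self-concordant. In: Geometric Aspects of Functional Analysis. Springer (2023)
\bibitem{Cl} Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42 (1995)
\bibitem{CH} Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6 (2005)
\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
\bibitem{H} Hieu, D.V.: Parallel hybrid methods for generalized equilibrium problems and asymptotically strictly pseudocontractive mappings. arXiv preprint (2016)
\bibitem{HKS} Huang, Z., Khachiyan, L., Sikorski, K.: Approximating fixed points of weakly contracting mappings. J. Complexity 15 (1999)
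\bibitem{KLS} Kannan, R., Lov\'asz, L., Simonovits, M.: Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom. 13 (1995)
\bibitem{LS} Lee, Y.T., Sidford, A.: Path finding methods for linear programming. Proc. FOCS (2014)
\bibitem{LV} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30 (2007)
\bibitem{NT} Nakajo, K., Takahashi, W.: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. 279 (2003)
\bibitem{NN} Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
\bibitem{TSL} Tran-Dinh, Q., Sun, T., Lu, S.: Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms. Math. Program. 177 (2019)
\end{thebibliography}
\end{document}
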